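# On the Stratified Granular Representation of Weighted Fuzzy Rough Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fuzzy rough approximation can be read as a set of rules when it is a union of granules. Theerens and Cornelis showed that this property fails for four similarity-weighted models (YWIS, YWIC, WOWAS and WOWAC), and proposed the study of weaker versions of it. We consider the following one: the objects are split into strata independently of the concept, granules are confined to strata, and an error $\eta$ is tolerated. We work with the Łukasiewicz connectives and the worst-case fuzzy equivalence relation on $n$ objects.

For the S-shaped quantifiers of their experiments (parameter $0.6\le\alpha<1$), the models turn out to be very different. YWIS needs $\eta^{-\Theta(1)}$ strata and YWIC needs $\exp(\Theta(\eta^{-1/2}))$, however large $n$ is. Both WOWA models need $\Theta(n)$ strata for every fixed $\eta<1/8$. If granules may also be narrowed by a factor $K$, the number of strata is bounded for every $\eta>0$ exactly when $K\ge2$ for WOWAS, and exactly when $K\ge5/2$ for WOWAC. We also classify the four models, without narrowing, for all continuously differentiable convex quantifiers.

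## 1. Introduction

Fuzzy rough sets [1] approximate a concept by means of a graded similarity relation. Fuzzy quantifier-based fuzzy rough sets (FQFRS) [2] make the lower approximation less sensitive to noise, by asking only that *most* objects similar to a given one belong to the concept. In the weighted FQFRS models, the similarities also determine the measure that defines "most". There are two weightings, YWI and WOWA. Combining each with a Sugeno or a Choquet integral gives the models YWIS, YWIC, WOWAS and WOWAC.

For rule induction one wants approximations to be unions of fuzzy granules [3], since each granule is a rule. Palangetić et al. [4] obtained this property for OWA-based approximations under D-convex left-continuous t-norms. Theerens and Cornelis [5] extended it to Choquet integrals with any fixed measure, and proved it for Sugeno integrals without D-convexity. For the four weighted models they gave counterexamples on at most five objects, with errors of at most $0.05$. In their experiments the errors were small on average, and increased in the order YWIS, YWIC, WOWAS, WOWAC. They left open whether weaker forms of granular representability can be achieved.

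One can always replace a given fuzzy set by a granular one through optimization [6], but this does not say how far the set has to move. Beyond [5], we know of no worst-case analysis of the granularity of the weighted models.

In this paper, we allow each rule one extra condition, of the form "the object lies in stratum $i$". The stratum acts as an additional nominal attribute, so it may depend on the similarity relation but not on the concept. We ask how many strata are needed to represent all lower approximations up to an error $\eta$. One stratum with $\eta=0$ is the property studied in [5], and $n$ strata always suffice. Table 1 gives the answers for the Łukasiewicz connectives.

| Quantifier | YWIS | YWIC | WOWAS | WOWAC |
|---|---|---|---|---|
| S-function, $0.6\le\alpha<1$ | $\eta^{-\Theta(1)}$ | $e^{\Theta(\eta^{-1/2})}$ | $\Theta(n)$ | $\Theta(n)$ |
| convex, $C^1$, not the identity | $\eta^{-\Theta(1)}$ | $e^{\Theta(\eta^{-1/2})}$ | $\eta^{-\Theta(1)}$ | $n^{\Theta(1)}$ |
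| identity | $\eta^{-\Theta(1)}$ | $e^{\Theta(\eta^{-1/2})}$ | $\eta^{-\Theta(1)}$ | $\eta^{-\Theta(1)}$ |

*Table 1: Worst-case number of strata. Entries in $\eta$ are suprema over $n$, as $\eta\to0$. Entries in $n$ hold for each sufficiently small fixed $\eta$.*

Thus the positive results of [5] extend to the YWI models at a price that does not grow with the data set. For the WOWA models with S-functions, one may need a constant fraction of $n$ strata. Narrowing the granules removes this obstruction, and the exact factor required is $2$ for WOWAS and $5/2$ for WOWAC. All lower bounds use crisp concepts only.

Section 2 fixes the notation. Section 3 introduces stratified representations and the tools common to all models. Sections 4 and 5 treat the YWI and WOWA models, respectively, and Section 6 discusses what remains open.

## 2. Preliminaries

### 2.1. Granularly representable sets

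The universe $X$ is finite. We write $a_+=\max(a,0)$, and $|B|=\sum_xB(x)$ for a fuzzy set $B$. Throughout, we use the Łukasiewicz connectives
$$\mathcal T(a,b)=(a+b-1)_+,\qquad \mathcal I(a,b)=1-(a-b)_+ .$$
A fuzzy relation $R$ is a $\mathcal T$-equivalence relation exactly when $d=1-R$ is a pseudometric. We always assume this, and put $Ry(x)=R(x,y)$.

A *granule* is a fuzzy set $\mathcal T(a,Ry)$ with $a\in[0,1]$ and $y\in X$. A union of granules is called *granularly representable*. For our t-norm, the consistency criterion of [3] takes the following form.

**Proposition 2.1** ([3]). *A fuzzy set $G$ is granularly representable with respect to $R$ if and only if $|G(y)-G(z)|\le1-R(y,z)$ for all $y,z\in X$.*

### 2.2. Weighted fuzzy quantifier-based fuzzy rough sets

By a *quantifier* we mean a continuously differentiable, non-decreasing map $\Lambda:[0,1]\to[0,1]$ with $\Lambda(0)=0$ and $\Lambda(1)=1$. Its dual is $\Gamma(t)=1-\Lambda(1-t)$. We put $\lambda=\lceil\max\Gamma'\rceil\ge1$.

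Let $w_y=|Ry|$, and let $S_y(k)$ be the sum of the $k$ largest values of $Ry$. We extend $S_y$ to $[0,\infty)$ by linear interpolation, keeping it constant after $|X|$. For $E\subseteq X$ define
$$m_y(E)=\sum_{x\in E}R(x,y)\ \ \text{(WOWA)},\qquad m_y(E)=S_y(|E|)\ \ \text{(YWI)},\qquad p_y(E)=\frac{m_y(E)}{w_y}.$$
In both cases $m_y(E)\ge\sum_{x\in E}R(x,y)$, with equality if $E$ is an upper level set of $Ry$.

**Definition 2.2** ([2, 5]). The lower approximation $L_A(y)$ of a fuzzy set $A$ is the integral of $\mathcal I(Ry,A)$ with respect to the measure $F\mapsto\Lambda(1-p_y(X\setminus F))$. The Choquet integral gives WOWAC and YWIC. The Sugeno integral gives WOWAS and YWIS.

It is convenient to work with $V_A=1-L_A$ and $v_y=(Ry-A)_+\le Ry$. Passing to the dual measure $E\mapsto\Gamma(p_y(E))$ gives
$$V_A(y)=\int_0^1\Gamma\big(p_y(\{v_y>s\})\big)\,ds\qquad\text{(Choquet)},\tag{1}$$
$$V_A(y)=\max_{E\neq\emptyset}\min\Big(\Gamma(p_y(E)),\ \min_{x\in E}v_y(x)\Big)\qquad\text{(Sugeno)}.\tag{2}$$
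A positive maximum in (2) is attained at a set $\{v_y>s\}$ with $s\ge0$.

If $\varepsilon=d(y,z)$, then $Ry$ and $Rz$ differ by at most $\varepsilon$ at every point, and so do their sorted versions. Hence
$$v_z\ge v_y-\varepsilon,\qquad S_z'\ge S_y'-\varepsilon\ \text{ a.e.},\qquad m_z(E)\ge m_y(E)-\varepsilon|E|.\tag{3}$$

The experiments in [5] use Zadeh's S-function with parameters $(\alpha,1)$, which we denote by $\Lambda_\alpha$. With $\beta=1-\alpha>0$, its dual is
$$\Gamma(t)=\begin{cases}2t^2/\beta^2,&0\le t\le\beta/2,\\ 1-2(1-t/\beta)^2,&\beta/2\le t\le\beta,\\ 1,&\beta\le t\le1.\end{cases}\tag{4}$$

We call $\Lambda$ *tame* if there is a constant $\rho$ such that $u\max_{[0,u]}\Gamma'\le\rho\,\Gamma(u)$ for all $u\in[0,1]$. The quantifier $\Lambda_\alpha$ is tame with $\rho=4/\beta$. A convex quantifier is tame with $\rho=\lambda$, because then $\Gamma(u)\ge u$.

### 2.3. Two counting results

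**Proposition 2.3** (Bronshtein [7]). *There is a constant $C$ such that, for $0<\gamma<1$, the concave $1$-Lipschitz functions $[0,1]\to[0,1]$ can be divided into at most $\exp(C\gamma^{-1/2})$ classes of diameter at most $\gamma$ in the supremum norm.*

**Proposition 2.4** (Kleitman [8]). *Let $k$ and $D$ be integers with $0\le2k<D$. A subset of $\{0,1\}^D$ of Hamming diameter at most $2k$ has at most $\sum_{i\le k}\binom Di$ elements.*

## 3. Stratified granular representation

In this section, we define the weaker representation. We then prove one lemma for constructing partitions and one for constructing counterexamples. Everything applies to all four models.

**Definition 3.1.** Let $K\ge1$ and $\eta\ge0$, and let $\Pi$ be a partition of $X$ into *strata*. Define the $\mathcal T$-equivalence relation
$$R_{\Pi,K}(y,z)=\begin{cases}(1-Kd(y,z))_+&\text{if $y$ and $z$ lie in the same stratum},\\0&\text{otherwise}.\end{cases}$$
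We call $\Pi$ *$(K,\eta)$-admissible* if, for every fuzzy set $A$, there is a set $G$ that is granularly representable with respect to $R_{\Pi,K}$ and satisfies $L_A-\eta\le G\le L_A$.

Let $\chi_K(n,\eta)$ be the least $k$ such that every $\mathcal T$-equivalence relation on at most $n$ objects has a $(K,\eta)$-admissible partition with at most $k$ strata. Put $\chi_K(\eta)=\sup_n\chi_K(n,\eta)$.

For $K=1$ the granules keep their original shape, and we omit the index $K$. Larger $K$ gives narrower granules. Constants in asymptotic notation may depend on $\Lambda$ and $K$, and on $\eta$ when $\eta$ is fixed.

The order of the quantifiers in the definition matters. If $\Pi$ could depend on $A$, one could stratify by the rounded value of $L_A$ itself, and the rules would merely restate their conclusions.

**Lemma 3.2.** *A partition is $(K,\eta)$-admissible if and only if*
$$V_A(y)-V_A(z)\le Kd(y,z)+\eta\tag{5}$$
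*for all $A$ and all $y,z$ in a common stratum.*

*Proof.* If $G$ exists, Proposition 2.1 gives
$$L_A(z)-L_A(y)\le G(z)+\eta-G(y)\le Kd(y,z)+\eta .$$
Conversely, put $G(z)=\min_y\big(L_A(y)+Kd(y,z)\big)$, where $y$ runs over the stratum of $z$. Then $0\le G\le L_A$, and (5) gives $G\ge L_A-\eta$. Since $G$ is $K$-Lipschitz on each stratum, Proposition 2.1 applies. ∎

With one stratum and $K=1$, this $G$ is the classical lower approximation of $L_A$. So $L_A-G$ is the error examined in [5].

It is natural to stratify by the cardinality $w_y$, but rounding $\ln w_y$ would cost a factor $\log n$. The next lemma avoids this factor. For $0<\delta\le1/2$ put
$$\hat w_y=\exp\big(\delta\lfloor\delta^{-1}\ln w_y\rfloor\big),\qquad\text{so that}\qquad \hat w_y\le w_y<e^\delta\hat w_y\le2\hat w_y .$$

**Lemma 3.3.** *There is a partition $\Pi_\delta$ with $O(\delta^{-3})$ strata and the following property. If $y$ and $z$ share a stratum and $\hat w_y\ne\hat w_z$, then $V_A(y)\le d(y,z)+3\lambda\delta$ for every $A$.*

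*Proof.* Let $r_y$ be the largest value $r$ of $Ry$ with $p_y(\{Ry\ge r\})\ge\delta$. Then $p_y(\{Ry>r_y\})<\delta$. As $v_y\le Ry$, both (1) and (2) give
$$V_A(y)\le r_y+\lambda\delta .$$
If $d(y,z)\le r_y-\delta$, then every $x$ with $R(x,y)\ge r_y$ has $R(x,z)\ge\delta\ge\delta R(x,y)$. Summing over these $x$ gives $w_z\ge\delta^2w_y$.

Classify the objects by $\lfloor r_y/\delta\rfloor$, and by the residue of $\lfloor\delta^{-1}\ln w_y\rfloor$ modulo $Q=\lceil2\delta^{-1}\ln\delta^{-1}\rceil+1$. This gives $O(\delta^{-3})$ strata.

Suppose that $y$ and $z$ share a stratum and $d(y,z)\le r_y-2\delta$. Then also $d(y,z)\le r_z-\delta$, so $|\ln w_y-\ln w_z|\le2\ln\delta^{-1}$. The two rounded logarithms are congruent modulo $Q$ and differ by less than $Q$, whence $\hat w_y=\hat w_z$. Therefore $\hat w_y\neq\hat w_z$ forces $r_y<d(y,z)+2\delta$, and the claim follows. ∎

Consequently, for a refinement of $\Pi_\delta$ and $\eta\ge3\lambda\delta$, condition (5) only has to be checked when $\hat w_y=\hat w_z$.

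For the lower bounds, we prescribe some rows of the relation and complete them afterwards.

**Definition 3.4.** A *design of width $\varepsilon\in(0,1/2]$* consists of a finite set $Y$ of *probes*, a finite set $\Omega$, and non-zero functions $B_y:\Omega\to[0,1-\varepsilon]$ for $y\in Y$, such that $|B_y(\omega)-B_z(\omega)|\le\varepsilon$ for all $y,z,\omega$.

For $E\subseteq\Omega$, let $U_E(y)$ be the value of (1) or (2) computed on the universe $\Omega$, with $B_y$ in place of $Ry$ and $A=\Omega\setminus E$. Two probes $y,z$ are *$\gamma$-separated* if $|U_E(y)-U_E(z)|\ge\gamma$ for some $E$.

Replacing each element of $\Omega$ by the same number of copies does not change $U_E(y)$. We may therefore describe $\Omega$ by cells of rational size.

**Lemma 3.5.** *Consider a design of width $\varepsilon$ with $N$ probes, and let $\gamma>K\varepsilon+\eta$. Let $M$ be an integer with*
$$M\min_y|B_y|>\frac{2\lambda N}{\gamma-K\varepsilon-\eta}.$$
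*There is a $\mathcal T$-equivalence relation on $N+M|\Omega|$ objects, including the probes, for which no $(K,\eta)$-admissible partition puts two $\gamma$-separated probes in one stratum.*

*Proof.* We use the Fréchet embedding into a space with the maximum norm. Let $X$ consist of the probes and $M$ copies of each element of $\Omega$. For each probe $y$ define an attribute $a_y$. It equals $1$ at $y$, $1-\varepsilon$ at the other probes, and $B_y(\omega)$ at the copies of $\omega$. Put
$$R(x,x')=\min_{y\in Y}\big(1-|a_y(x)-a_y(x')|\big).$$
Distinct probes are at distance $\varepsilon$. For a copy $x$ of $\omega$ we have $R(x,y)=B_y(\omega)$, because $0\le1-\varepsilon-B_z(\omega)\le1-B_y(\omega)$ for every probe $z$.

Given $E\subseteq\Omega$, let $A$ consist of all objects except the copies of elements of $E$. Each set $\{v_y>s\}$ with $s\ge0$ is then the set $\tilde F$ of all copies of some $F\subseteq\Omega$. Let $m$ be the value of $m_y(F)$ in the design, and let $c\le N$ be the contribution of the probes to $w_y$. For both weightings,
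$$w_y=M|B_y|+c,\qquad Mm\le m_y(\tilde F)\le Mm+c .$$
Thus $p_y(\tilde F)$ differs from $m/|B_y|$ by at most $N/(M|B_y|)$. By (1) and (2),
$$|V_A(y)-U_E(y)|\le\frac{\lambda N}{M|B_y|}<\frac{\gamma-K\varepsilon-\eta}{2}.$$
Two $\gamma$-separated probes therefore violate (5). ∎

**Proposition 3.6.** *For all four models, every quantifier and every $K\ge1$, we have $\chi_K(\eta)=\Omega(\eta^{-1})$.*

*Proof.* Let $N=\lfloor1/(4(K+2)\eta)\rfloor\ge1$. For $1\le i\le N$ choose $t_i\in(0,1)$ with $\Gamma(t_i)=2(K+2)\eta i\le1/2$. Let $\Omega=\{\omega\}\cup F$. Put $B_i(\omega)=1/2$, and $B_i=(1-t_i)/(2t_i|F|)$ on $F$, with $F$ so large that these last values are at most $\eta$.

This is a design of width $\eta$ with $p_i(\{\omega\})=t_i$. Hence $U_{\{\omega\}}(i)$ equals $\Gamma(t_i)$ in the Sugeno models and $\Gamma(t_i)/2$ in the Choquet models. All pairs of probes are $(K+2)\eta$-separated, and Lemma 3.5 gives $\chi_K(\eta)\ge N$. ∎

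In particular, no fixed narrowing and no fixed number of strata give an exact representation for all relations.

## 4. Granularity of YWI-based fuzzy rough sets

In this section, we show that both YWI models need only boundedly many strata, and that the two integrals lead to different growth rates. For $0<\delta\le1/2$, define the *profile*
$$\ell_y(t)=S_y(t\hat w_y)/w_y,\qquad t\ge0 .$$
It is concave, non-decreasing and $1$-Lipschitz, with values in $[0,1]$ and $\ell_y(0)=0$. Moreover, $p_y(E)=\ell_y(|E|/\hat w_y)$.

### 4.1. The Sugeno variant

For YWIS it is enough to record a constant number of values of the profile.

**Theorem 4.1.** *For YWIS and every tame quantifier, $\chi(\eta)=\eta^{-\Theta(1)}$.*

*Proof.* The lower bound is Proposition 3.6. For the upper bound, put $\sigma_y=V_\emptyset(y)$, so that $V_A(y)\le\sigma_y$ for all $A$. We first assign a scale $\tau_y$ to each object. If $\sigma_y\le\delta$, let $\tau_y=1$.

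Otherwise, take a set $E$ attaining (2) for $A=\emptyset$. Then $Ry\ge\sigma_y$ on $E$, and $\Gamma(\ell_y(|E|/\hat w_y))\ge\sigma_y$. Let $t_y\le|E|/\hat w_y$ be the least $t$ with $\Gamma(\ell_y(t))=\sigma_y$, and put $u_y=\ell_y(t_y)$. The slope of $\ell_y$ on $[0,t_y]$ is at least $\sigma_y/2$. Hence $u_y\ge\sigma_yt_y/2$, and so $t_y\le2/\delta$.

Tameness gives $\Gamma'\le\rho\sigma_y/u_y\le2\rho/t_y$ on $[0,u_y]$, and also $\Gamma'\le\rho$ everywhere. Let $\tau_y$ be the least of $1,2,4,\dots$ that is at least $t_y$. Then
$$\Gamma'\le4\rho/\tau_y\quad\text{on }[0,u_y].\tag{6}$$

Let $J=\lceil4\rho\rceil$. Refine $\Pi_\delta$ by the value of $\tau_y$ and by the numbers $\lfloor\ell_y(j\tau_y/J)/\delta\rfloor$ for $1\le j\le J$. This gives $O(\delta^{-J-3}\log\delta^{-1})$ strata.

Let $y$ and $z$ share a stratum, with $\hat w_y=\hat w_z$ and common scale $\tau$. Put $\varepsilon=d(y,z)$ and $s=V_A(y)$. We may assume $s>\delta$. Take $E$ attaining (2) for $A$ and $y$, and let $t=\min(|E|/\hat w_y,t_y)$. Then
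$$\Gamma(\ell_y(t))\ge s,\qquad \ell_y(t)\le u_y,\qquad p_z(E)\ge\ell_z(t).$$
Let $t_0$ be the largest multiple of $\tau/J$ not exceeding $t$. By (3), and since $w_y/w_z\ge1-\delta$,
$$\ell_z(t)-\ell_z(t_0)\ge\ell_y(t)-\ell_y(t_0)-\delta-\varepsilon\tau/J .$$
As $|\ell_y(t_0)-\ell_z(t_0)|\le\delta$, we get $\ell_y(t)-\ell_z(t)\le2\delta+\varepsilon\tau/J$. Now (6) gives
$$\Gamma(p_z(E))\ge s-\varepsilon-8\rho\delta .$$
Also $v_z\ge s-\varepsilon$ on $E$, so $V_A(z)\ge s-\varepsilon-8\rho\delta$. It remains to take $\delta=\eta/\max(8\rho,3\lambda)$. ∎

### 4.2. The Choquet variant

The Choquet integral depends on the whole profile. The next theorem shows that recording all of it is optimal, up to the constant in the exponent.

**Theorem 4.2.** *For YWIC and every quantifier, $\chi(\eta)=\exp(\Theta(\eta^{-1/2}))$.*

*Proof. Upper bound.* Let $I_0=[0,1]$, and $I_i=[2^{i-1},2^i]$ for $i\ge1$. By concavity, the slope of $\ell_y$ on $I_i$ is at most $2^{1-i}$ for $i\ge1$. So each restriction $\ell_y|_{I_i}$, rescaled to $[0,1]$, belongs to the class in Proposition 2.3.

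For every $i$ with $\delta2^{i/2}<1$, refine $\Pi_\delta$ by the classes of diameter $\delta2^{i/2}$ of this restriction. The number of strata is at most
$$O(\delta^{-3})\exp\Big(C\delta^{-1/2}\sum_{i\ge0}2^{-i/4}\Big)=\exp\big(O(\delta^{-1/2})\big).$$
Within a stratum, $|\ell_y-\ell_z|\le\delta2^{i/2}$ on $I_i$ for every $i\ge0$.

Let $y$ and $z$ share a stratum, with $\hat w_y=\hat w_z$ and $\varepsilon=d(y,z)$. For $0<s\le1$ put $t_s=|\{v_y>s\}|/\hat w_y\le2/s$. Then $t_s\in I_i$ for some $i$ with $2^i\le4/s$. Since $\{v_z>s-\varepsilon\}\supseteq\{v_y>s\}$, formula (1) gives
$$V_A(y)-V_A(z)\le\varepsilon+\int_\varepsilon^1\big[\Gamma(\ell_y(t_s))-\Gamma(\ell_z(t_s))\big]\,ds\le\varepsilon+\lambda\int_0^1\frac{2\delta}{\sqrt s}\,ds=\varepsilon+4\lambda\delta .$$
Take $\delta=\eta/(4\lambda)$.

*Lower bound.* Choose $0<\underline u<\overline u<1$ with $\Gamma'\ge1/2$ on $[\underline u,\overline u]$. Choose a rational $b\in(0,1/8]$ with $1/(1+12b)\ge\overline u$. For a large integer $H$ put
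$$\varepsilon=\frac b{160\lambda H},\qquad c_j=\frac34-\frac j{4H}\ \ (1\le j\le H),\qquad \bar c=\frac1H\sum_jc_j,\qquad w=\bar c+5b+2\varepsilon .$$
Then $1/2\le\bar c\le w\le\bar c+6b\le2$.

The numbers $C_j=(c_1+\dots+c_j)/(Hw)$ increase from $C_0=0$ to $C_H\ge\overline u$ in steps of at most $2/H$. Hence the set
$$J=\{j:[C_{j-1},C_j]\subseteq[\underline u,\overline u]\}$$
has at least $(\overline u-\underline u)H/2-2$ elements.

Let $Y$ consist of the words $y\in\{0,1\}^H$ that vanish outside $J$. The set $\Omega$ has three kinds of cells.

- *Code cells.* For each $j\le H$ there are two cells of size $1/(2H)$. On them $B_y$ equals $c_j+\varepsilon y_j$ and $c_j-\varepsilon y_j$, respectively.
- *Test cells.* For each $\xi\in\{0,1\}^Y$ there is a cell of size $4\cdot2^{-|Y|}$, on which $B_y=b+\varepsilon\xi_y$.
- *Private cells.* For each probe $y$ there is a cell of size $b/\varepsilon$, on which $B_y=\varepsilon$ and $B_z=0$ for $z\ne y$.

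This is a design of width $\varepsilon$ with $|B_y|=w$ for all $y$. The code cells carry the largest values of $B_y$, and they are listed in non-increasing order because $2\varepsilon\le1/(4H)$. Below, $S_y$ refers to $B_y$.

Take two distinct probes, say with $y_j=1$ and $z_j=0$, and put $t=(j-\frac12)/H<1$. Then
$$S_y(t)-S_z(t)=\frac\varepsilon{2H},\qquad \frac{S_y(t)}w,\ \frac{S_z(t)}w\in[C_{j-1},C_j]\subseteq[\underline u,\overline u].$$
The test cells with $\xi_y=1$ and $\xi_z=0$ have total size $1$. Let $E$ consist of a part of them of size $t$, together with the private cell of $y$. By (1),
$$U_E(y)=b\,\Gamma\Big(\frac{S_y(t)}w\Big)+\varepsilon\,\Gamma\Big(\frac{S_y(t+b/\varepsilon)}w\Big),\qquad U_E(z)=b\,\Gamma\Big(\frac{S_z(t)}w\Big).$$

The support of $B_y$ has size $5+b/\varepsilon$. The least positive value of $B_y$ is $\varepsilon$, and it is taken on a set of size $b/\varepsilon\ge5$. So $S_y(b/\varepsilon)=w-5\varepsilon$, and the second term of $U_E(y)$ is at least $\varepsilon(1-10\lambda\varepsilon)$. Therefore
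$$U_E(y)-U_E(z)\ge\varepsilon+\frac{b\varepsilon}{8H}-10\lambda\varepsilon^2=\varepsilon+\frac{b^2}{2560\lambda H^2}.$$
By Lemma 3.5, $\chi(\eta)\ge2^{|J|}$ whenever $\eta<b^2/(2560\lambda H^2)$. The largest such $H$ has order $\eta^{-1/2}$. ∎

## 5. Granularity of WOWA-based fuzzy rough sets

In this section, we first bound the inconsistency between two objects in terms of their cardinalities $w_y$. We then construct examples showing that, for S-functions, no bounded stratification improves the resulting narrowing factors.

### 5.1. Upper bounds

**Lemma 5.1.** *Let $\varepsilon=d(y,z)$ and $\theta=\min(1,w_y/w_z)$, and let $A$ be any fuzzy set.*

*(i) Suppose that $K\ge1$ and $\Gamma(ct)\ge c^K\Gamma(t)$ for all $c,t\in[0,1]$. Then, for WOWAS and YWIS,*
$$V_A(y)-V_A(z)\le K\varepsilon+K(1-\theta).$$

*(ii) Let $\psi(t)=\max_{[t,1]}\Gamma'$ and $K=1+\int_0^1\psi$. Then, for WOWAC,*
$$V_A(y)-V_A(z)\le K\varepsilon+\lambda(1-\theta).$$

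*(iii) Let $\Lambda$ be the identity, and put $q_y=\sum_xR(x,y)^2/w_y\in[0,1]$. Then, for WOWAC,*
$$V_A(y)-V_A(z)\le\varepsilon+\tfrac12|q_y-q_z|+2\,|w_z/w_y-1|.$$

*Proof.* (i) We may assume $s=V_A(y)>\varepsilon$. Let $E$ attain (2). Then $m_y(E)\ge s|E|$, so (3) gives $p_z(E)\ge c\,p_y(E)$ with $c=\theta(1-\varepsilon/s)$. Hence $\Gamma(p_z(E))\ge c^Ks$. Also $v_z\ge s-\varepsilon\ge c^Ks$ on $E$. It follows that
$$V_A(y)-V_A(z)\le s(1-c^K)\le Ks(1-c)\le K\varepsilon+K(1-\theta).$$

(ii) Order the objects $x_1,\dots,x_n$ so that the values $f_i=v_y(x_i)$ are non-increasing. Put $f_{n+1}=0$ and $E_i=\{x_1,\dots,x_i\}$. For $h\ge0$, let $k$ be the number of indices with $f_i>h$, and define
$$a_i=\frac{m_y(E_i)-ih}{w_y},\qquad g_i=f_i-\max(f_{i+1},h),\qquad F(h)=\sum_{i=1}^kg_i\,\Gamma(a_i).$$
Here $a_0=0$ and $a_k\le1$. For $j\le k$ we have $a_j-a_{j-1}\ge(f_j-h)/w_y>0$ and $\sum_{i=j}^kg_i=f_j-h$.

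The function $F$ is continuous and piecewise $C^1$, with $F(0)=V_A(y)$. Away from the points $f_i$,
$$-F'(h)=\Gamma(a_k)+\frac1{w_y}\sum_{j=1}^k\sum_{i=j}^kg_i\Gamma'(a_i)\le1+\sum_{j=1}^k\frac{f_j-h}{w_y}\,\psi(a_j)\le1+\sum_{j=1}^k(a_j-a_{j-1})\psi(a_j)\le K .$$
The last step uses that $\psi$ is non-increasing. Thus $F(\varepsilon)\ge V_A(y)-K\varepsilon$.

Now take $h=\varepsilon$. By (3), $p_z(E_i)\ge\theta a_i$ for $i\le k$, and $\{v_z>s-\varepsilon\}\supseteq E_i$ for $s<f_i$. Hence
$$V_A(z)\ge\sum_{i=1}^kg_i\Gamma(\theta a_i)\ge F(\varepsilon)-\lambda(1-\theta).$$

(iii) We have $w_yV_A(y)=\sum_x\phi_x(R(x,y))$, where $\phi_x(b)=b(b-A(x))_+$. Since $0\le\phi_x'(b)\le2b$ almost everywhere,
$$w_yV_A(y)-w_zV_A(z)\le\sum_x\big(R(x,y)^2-R(x,z)^2\big)_+\le\frac\varepsilon2(w_y+w_z)+\frac12(w_yq_y-w_zq_z).$$
The second step uses $a_+=(|a|+a)/2$. Divide by $w_y$. Replacing the three occurrences of $w_z/w_y$ by $1$ costs at most $(1+\frac12+\frac12)|w_z/w_y-1|$. ∎

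Part (i) also yields an exact representation, if $w_y$ is used as a numerical attribute.

**Corollary 5.2.** *Let $\Lambda$ be convex, and put $R_w(y,z)=\min(w_y,w_z)/\max(w_y,w_z)$. Every WOWAS or YWIS lower approximation computed from $R$ is granularly representable with respect to $\mathcal T(R,R_w)$.*

*Proof.* The relation $R_w$ is product-transitive, so $R_w$ and $\mathcal T(R,R_w)$ are $\mathcal T$-equivalence relations. Since $\Gamma$ is concave, Lemma 5.1(i) holds with $K=1$. Apply Proposition 2.1. ∎

### 5.2. Counterexamples and exact thresholds

In the following examples all probes have the same sorted similarities. Such objects cannot be inconsistent with each other in a YWI model, but they can in a WOWA model.

A *pattern* consists of a number $\varepsilon>0$, levels $b_1>\dots>b_r\ge0$ with $b_1+2\varepsilon\le1$, and real multiplicities $h_1,\dots,h_r>0$. Put $b_{r+1}=0$ and
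$$Z=\sum_{j=1}^rh_j(2b_j+\varepsilon),\qquad t_j=\frac1Z\sum_{i\le j}h_ib_i,\qquad u_j=\frac1Z\sum_{i\le j}h_i(b_i+\varepsilon).$$
For $\tau\in[0,1]$, the *gap* $\Delta(\tau)$ of the pattern is $\Delta_C(\tau)$ for WOWAC and $\Delta_S(\tau)$ for WOWAS, where
$$\Delta_C(\tau)=\varepsilon\Gamma(\tau u_r)+\sum_{j=1}^r(b_j-b_{j+1})\big[\Gamma(\tau u_j)-\Gamma(\tau t_j)\big],$$
$$\Delta_S(\tau)=\max_j\min\big(b_j+\varepsilon,\Gamma(\tau u_j)\big)-\max_j\min\big(b_j,\Gamma(\tau t_j)\big).$$

We amplify a gap with two standard combinatorial objects: the Hadamard code, and the graph of nearly antipodal binary words, which is a discrete Borsuk graph.

**Lemma 5.3.** *(i) If some pattern has $\Delta(1/2)>K\varepsilon+\eta$, then $\chi_K(n,\eta)=\Omega(n)$.*

*(ii) If some pattern has $\Delta(1)>K\varepsilon+\eta$, then $\chi_K(n,\eta)=n^{\Omega(1)}$.*

*Proof.* The gap is continuous in the multiplicities and unchanged by a common rescaling of them. We may therefore assume that they are integers.

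Let $Y\subseteq\{0,1\}^D$. For every coordinate $i\le D$, bit $e$ and level $j\le r$, let $\Omega$ contain $h_j$ elements on which
$$B_y=b_j+\varepsilon\ \text{ if }y_i=e,\qquad B_y=b_j\ \text{ otherwise}.$$
This is a design of width $\varepsilon$ with $|B_y|=DZ$ and $|\Omega|=O(D)$.

Suppose that $y$ and $z$ differ in $\tau D$ coordinates. Let $E$ consist of the elements with $y_i=e\neq z_i$. On those of level $j$ we have $B_y=b_j+\varepsilon$ and $B_z=b_j$. The first $j$ levels of $E$ have relative weight $\tau u_j$ for $y$ and $\tau t_j$ for $z$. Hence $U_E(y)-U_E(z)=\Delta(\tau)$.

(i) Let $D=2^k$, and let $Y$ consist of the value tables of the $D$ linear forms on $\mathbb F_2^k$. Any two of them differ in $D/2$ coordinates. In Lemma 3.5 we can take $M$ independent of $D$. This gives a relation on $O(D)$ objects that needs $D$ strata. The claim follows because $\chi_K(n,\eta)$ is non-decreasing in $n$.

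(ii) Choose $\kappa\in(0,1)$ and $\gamma>K\varepsilon+\eta$ such that $\Delta\ge\gamma$ on $[1-\kappa,1]$. Let $Y=\{0,1\}^D$. Lemma 3.5, with $M=O(2^D/D)$, gives a relation on $O(2^D)$ objects. In every admissible partition, the probes of one stratum form a set of Hamming diameter less than $(1-\kappa)D$.

For large $D$ we have $k=\lceil(1-\kappa)D/2\rceil\le(\frac12-\frac\kappa4)D$. By Proposition 2.4 and Hoeffding's inequality, a stratum contains at most
$$\sum_{i\le k}\binom Di\le2^De^{-\kappa^2D/8}$$
probes. So at least $e^{\kappa^2D/8}$ strata are needed. ∎

We will mostly use patterns with two levels. Let $0<t<u$ with $t+u<1$, and let $c>0$ satisfy $c(2u-t)\le1$. Put
$$\varepsilon=c(u-t),\qquad b_1=ct,\qquad b_2=0,\qquad h_1=1,\qquad h_2=\frac{1-t-u}{u-t}.$$
Then $Z=c$, $t_1=t_2=t$, $u_1=u$ and $u_2=1-t$. Consequently,
$$\Delta_C(\tau)=\varepsilon\Gamma(\tau(1-t))+ct\big[\Gamma(\tau u)-\Gamma(\tau t)\big],\qquad \Delta_S(\tau)\ge\min\big(cu,\Gamma(\tau u)\big)-\Gamma(\tau t).\tag{7}$$

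**Theorem 5.4.** *Let $\Lambda=\Lambda_\alpha$ with $0.6\le\alpha<1$. Put $K^*=2$ for WOWAS and $K^*=5/2$ for WOWAC. Both models satisfy the following.*

*(a) $\chi(n,\eta)=\Theta(n)$ for every fixed $\eta<1/8$.*

*(b) If $1\le K<K^*$, then $\chi_K(n,\eta)=n^{\Omega(1)}$ for some $\eta>0$. For WOWAS, the bound is $\Omega(n)$.*

*(c) If $K\ge K^*$, then $\chi_K(\eta)$ is $\Omega(\eta^{-1})$ and $O(\eta^{-3})$.*

*Proof.* (a) The upper bound is trivial. In (7), take $t=\beta/2$, $u=\beta$ and $c=2\varepsilon/\beta$, which is allowed for $\varepsilon\le1/3$. Then $ct=\varepsilon$ and $cu=2\varepsilon$. Since $\beta\le2/5$, we have $(1-t)/2\ge\beta$. So (4) gives
$$\Gamma(u/2)=\tfrac12,\qquad\Gamma(t/2)=\tfrac18,\qquad\Gamma((1-t)/2)=1 .$$
For $\varepsilon=1/3$ we get $\Delta_C(1/2)=\varepsilon+1/8$. For $\varepsilon=1/4$ we get $\Delta_S(1/2)\ge3/8=\varepsilon+1/8$. Apply Lemma 5.3(i).

(b) For WOWAS, take $u=\beta$ and $c=1/(2\beta)$ in (7), so that $\varepsilon=\frac12(1-t/u)$. Then
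$$\Delta_S(1/2)\ge\tfrac12(1-t^2/u^2)=\varepsilon(1+t/u).$$
This exceeds $K\varepsilon$ when $t$ is close to $u$, and Lemma 5.3(i) applies.

For WOWAC we need many levels. Choose points $0=x_0<x_1<\dots<x_r=1/2$ with $x_1=\beta/2$, and a number $\zeta\in(0,1/2)$. Put $b_j=\zeta^j$ and $h_j=(x_j-x_{j-1})/b_j$ for $1\le j\le r$. As $\varepsilon\to0$,
$$Z\to1,\qquad t_j,u_j\to x_j,\qquad \frac{u_j-t_j}\varepsilon\to h_1+\dots+h_j\ge h_j .$$
Since $\Gamma(1/2)=1$ and $b_j-b_{j+1}\ge(1-\zeta)b_j$, we obtain
$$\lim_{\varepsilon\to0}\frac{\Delta_C(1)}\varepsilon\ge1+(1-\zeta)\sum_{j=1}^r(x_j-x_{j-1})\Gamma'(x_j).$$
The first term of the sum is $(\beta/2)(2/\beta)=1$. The other terms form a Riemann sum for $\Gamma(1/2)-\Gamma(\beta/2)=1/2$. With a fine subdivision of $[\beta/2,1/2]$ and small $\zeta$, the right-hand side is thus arbitrarily close to $5/2$. So $\Delta_C(1)>K\varepsilon$ for a suitable pattern, and Lemma 5.3(ii) applies.

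(c) The lower bound is Proposition 3.6. By (4), $t\Gamma'(t)\le2\Gamma(t)$, so $\Gamma(t)/t^2$ is non-increasing. Hence Lemma 5.1(i) holds with the constant $2$. Moreover, $\psi=2/\beta$ on $[0,\beta/2]$ and $\psi=\Gamma'$ on $[\beta/2,1]$. Hence the constant in Lemma 5.1(ii) is $1+1+\frac12=\frac52$.

If $\hat w_y=\hat w_z$, then $1-\theta\le\delta$. By Lemmas 3.2 and 3.3, $\Pi_\delta$ is therefore $(K,3\lambda\delta)$-admissible for every $K\ge K^*$. ∎

In the examples for (a), translation by a codeword induces an automorphism of $R$. So the probes are all alike, and no attribute that is invariant under the automorphisms of $R$ distinguishes any two of them.

**Theorem 5.5.** *Let $\Lambda$ be a convex quantifier.*

*(a) For WOWAS, $\chi(\eta)=\eta^{-\Theta(1)}$.*

*(b) For WOWAC, $\chi(\eta)=\eta^{-\Theta(1)}$ if $\Lambda$ is the identity. Otherwise, $\chi(n,\eta)=n^{\Theta(1)}$ for every sufficiently small fixed $\eta$.*

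*Proof.* The lower bounds in terms of $\eta$ are given by Proposition 3.6.

(a) Lemma 5.1(i) holds with $K=1$, so $\Pi_\delta$ is $(1,3\lambda\delta)$-admissible.

(b) For the identity, refine $\Pi_\delta$ by $\lfloor q_y/\delta\rfloor$. If $\hat w_y=\hat w_z$, then $|w_z/w_y-1|\le2\delta$. By Lemma 5.1(iii), the resulting $O(\delta^{-4})$ strata form a $(1,5\delta)$-admissible partition.

If $\Lambda$ is not the identity, then $\Gamma'(0)=\Lambda'(1)>1$. So there is a $t\in(0,1/2)$ with $t\Gamma'(t)>t\ge\Lambda(t)$. Take $c=1/2$ in (7), and let $u$ decrease to $t$. Then
$$\frac{\Delta_C(1)}\varepsilon=\Gamma(1-t)+t\,\frac{\Gamma(u)-\Gamma(t)}{u-t}\longrightarrow1-\Lambda(t)+t\Gamma'(t)>1 .$$
Lemma 5.3(ii) gives the lower bound, and $\chi(n,\eta)\le n$ is trivial. ∎

The lower bounds also limit what numerical attributes can achieve.

**Corollary 5.6.** *Suppose that every $\mathcal T$-equivalence relation $R$ on at most $n$ objects admits attributes $a_1,\dots,a_{k(n)}:X\to[0,1]$ such that all $L_A$ are granularly representable with respect to $\mathcal T(R,R')$, where*
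$$R'(y,z)=\min_i\big(1-|a_i(y)-a_i(z)|\big).$$
*For YWIC and any quantifier, $k(n)$ is unbounded. For WOWAS or WOWAC with $\Lambda_\alpha$, $0.6\le\alpha<1$, we have $k(n)\ge\log_9n-O(1)$.*

*Proof.* Cut the range of each attribute into $\lceil1/\eta\rceil$ intervals of length at most $\eta$. By Proposition 2.1 and Lemma 3.2, the resulting partition is $(1,\eta)$-admissible. Hence $\chi(n,\eta)\le\lceil1/\eta\rceil^{k(n)}$. Now apply Theorem 4.2 with $\eta\to0$, and Theorem 5.4(a) with $\eta=1/9$. ∎

## 6. Conclusion and future work

For the Łukasiewicz connectives, we have determined how far stratification extends granular representation to the four weighted models. With the S-functions $\Lambda_\alpha$, $0.6\le\alpha<1$, YWIS needs polynomially many strata in $1/\eta$, and YWIC needs exponentially many in $\eta^{-1/2}$. For the WOWA models the number of strata stays bounded for every $\eta>0$ only if the granules are narrowed, by a factor of at least $2$ for WOWAS and at least $5/2$ for WOWAC. Among continuously differentiable convex quantifiers, the identity is the only one for which WOWAC needs no narrowing.

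For S-functions, this ranks the models in the order observed in [5]. It does not derive those observations, since our bounds concern the worst case. Our examples also take the minimum over many attributes, whereas the experiments combine attributes additively. It would be interesting to know whether WOWA needs unboundedly many strata for additive relations too. The exact exponents in the entries $\eta^{-\Theta(1)}$ and $n^{\Theta(1)}$ of Table 1 remain open, as does the corresponding classification for other t-norms.
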